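# Bilevel split equilibrium problems without exact solutions: sharp limits for deterministic algorithms

Claude

*Autonomous unpublished manuscript*

**Abstract.** He and Du approximate the common value $Ap=Bq$ of a bilevel split equilibrium problem under the hypothesis that an exact solution $(p,q)$ exists. We study two relaxations of this hypothesis. For each, we determine how many successive limits a deterministic method needs, given known operators $A,B$ between separable real Hilbert spaces and exact evaluations of resolvents, projections and bifunctions. Suppose that $N=\overline{\operatorname{ran}A}\cap\overline{\operatorname{ran}B}\neq\{0\}$. If the common value is only required to be a limit of images of equilibria, one limit suffices if and only if each operator is bounded below or has rank one. Otherwise exactly three limits are needed, or exactly two if every offending operator has a three-dimensional domain. If the two lower-level equilibrium conditions also hold only asymptotically, one limit suffices if and only if both operators are bounded below. Otherwise exactly two limits are needed when $\dim N<\infty$, and no finite number suffices when $\dim N=\infty$.

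**MSC:** 47J25; 47H09; 65K10; 03E15

**Keywords:** bilevel split equilibrium problem; split feasibility problem; asymptotic solution; tower of algorithms; lower bound

## 1 Introduction and preliminaries

Throughout, Hilbert spaces are real and separable, $\mathbb N=\{1,2,\dots\}$ and $t_+=\max\{t,0\}$. The metric projection $P_S$ onto a nonempty closed convex set $S$ satisfies

$$\|y-P_Sx\|^2+\|x-P_Sx\|^2\le\|x-y\|^2\qquad(y\in S).\tag{1.1}$$

A bounded linear operator $A$ is *bounded below* if $\|Ax\|\ge c\|x\|$ for some $c>0$ and all $x$. This holds exactly when its adjoint $A^*$ is surjective.

Every bifunction $f:C\times C\to\mathbb R$ below has a nonempty closed convex set $C$ and satisfies the usual conditions:

- (A1) $f(x,x)=0$;
- (A2) $f(x,y)+f(y,x)\le0$;
- (A3) $\limsup_{t\downarrow0}f(tz+(1-t)x,y)\le f(x,y)$;
- (A4) $f(x,\cdot)$ is convex and lower semicontinuous.

Put $\mathrm{EP}(f)=\{p\in C:f(p,y)\ge0\text{ for all }y\in C\}$. For $r>0$, the *resolvent* $T_r^fx$ is the unique $u\in C$ with $f(u,y)+r^{-1}\langle y-u,u-x\rangle\ge0$ for all $y\in C$. Both $T_r^f$ and $I-T_r^f$ are nonexpansive, and the fixed point set of $T_r^f$ is the closed convex set $\mathrm{EP}(f)$ [2, 3]. We write $T^f=T_1^f$.

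If $f=0$, then $T_r^f=P_C$. If $f(x,y)=\varphi(y)-\varphi(x)$ for a continuous convex function $\varphi$ on the whole space, then $T_r^f=\operatorname{prox}_{r\varphi}$, and we say that $f$ is *generated by* $\varphi$.

Fix bounded linear operators $A:H_1\to H_3$ and $B:H_2\to H_3$. An *instance* consists of bifunctions $f,g,h$ on sets $C\subset H_1$, $Q\subset H_2$, $K\subset H_3$. Write $S_1=\mathrm{EP}(f)$, $S_2=\mathrm{EP}(g)$ and $S_3=\mathrm{EP}(h)$. He and Du [1] introduced the bilevel split equilibrium problem:

**(BSEP)** Find $(p,q)\in\Omega:=\{(p,q)\in S_1\times S_2:Ap=Bq\in S_3\}$.

Their main theorem assumes $\Omega\ne\emptyset$. Its conclusions (a) and (b) assert convergence to a pair in $\Omega$, so they cannot survive without that assumption. Conclusion (c) asserts convergence of a third sequence, in $H_3$, to the common value. It remains meaningful when the common value is approached but never attained, and this suggests two relaxed problems.

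**(CBSEP)** Find $w\in W:=E_1\cap E_2\cap S_3$, where $E_1=\overline{AS_1}$ and $E_2=\overline{BS_2}$.

**(ABSEP)** Find $w\in W_\infty:=\operatorname{As}(f,A)\cap\operatorname{As}(g,B)\cap S_3$, where

$$\operatorname{As}(f,A)=\{w:\ x_n-T^fx_n\to0\text{ and }Ax_n\to w\text{ for some sequence }(x_n)\}.$$

The letters C and A stand for closure and asymptotic. Clearly

$$\{Ap:(p,q)\in\Omega\}\subset W\subset W_\infty\subset N:=\overline{\operatorname{ran}A}\cap\overline{\operatorname{ran}B}.$$

Both problems are trivial if $N=\{0\}$.

**Example 1.1** Let $A(s,t,z)=(s,t)$ and let $B$ be the identity of $\mathbb R^2$. Take $f=g=h=0$ on $C=\{t\ge\exp(-z)\}$, $Q=\mathbb R^2$ and $K=\mathbb R\times\{0\}$. Then $\Omega=\emptyset$, whereas $W=K$.

Convergence theorems for split problems typically assume an exact solution; see, for instance, [1, 4, 5]. Projection methods for inconsistent problems are surveyed in [6]. Particular iterations without fixed points are analysed in [7, 8]. Zhang et al. [9] prove finite-budget lower bounds for zero-respecting methods in simple bilevel optimization. We ask whether *any* deterministic method converges for the relaxed problems, however slowly, and we answer this for every pair $A,B$. We know of no earlier classification of this kind.

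We use the towers of algorithms and the solvability complexity index of Hansen [10] and Ben-Artzi et al. [11]. The closest work in fixed point theory is Neumann's [12], which identifies the problem of finding a fixed point of a nonexpansive self-map of the ball of $\ell^2$ with taking one limit. Encoding convex sets by lists of half-spaces also appears there. The link between iterated limits and Borel classes is classical [13]. Hiding data from an algorithm goes back to Nemirovski and Yudin [14], and the relation between cluster points and choice problems is studied in [15].

Section 2 states the two classification theorems. Sections 3 and 4 prove them, and Section 5 illustrates them.

## 2 Towers of algorithms for the relaxed problems and their exact heights

The operators $A,B$ are known, while an instance is accessible through *queries*. A query returns exactly one of $T_r^fx$, $P_Cx$, $f(x,x')$, or the corresponding quantity for $g$ or $h$. A bifunction queried outside its domain returns "undefined".

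A *procedure* is a deterministic rule which, from the answers received so far, either chooses another query or stops with an output. It must stop after finitely many queries on every instance under consideration. There is no restriction on its memory or on its calculations.

**Definition 2.1** A *tower of height* $d\ge1$ for (CBSEP) is a family of procedures $\Gamma_{n_1,\dots,n_d}$, $n_i\in\mathbb N$, such that on every instance with $W\neq\emptyset$ the iterated norm limit

$$\lim_{n_1\to\infty}\cdots\lim_{n_d\to\infty}\Gamma_{n_1,\dots,n_d}$$

exists and belongs to $W$. The *index* of (CBSEP) is the least height of a tower, or $\infty$ if there is none. For (ABSEP), replace $W$ by $W_\infty$.

Thus index one means that a strongly convergent algorithm exists. Define the *type* of an operator by

$$\tau(A)=\begin{cases}1&\text{if $A$ is bounded below or has rank at most one},\\2&\text{if $A$ has rank two and a three-dimensional domain},\\3&\text{otherwise}.\end{cases}$$

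**Theorem 2.1** *If $N\ne\{0\}$, the index of (CBSEP) is $\max\{\tau(A),\tau(B)\}$.*

**Theorem 2.2** *If $N\ne\{0\}$, the index of (ABSEP) is*

(a) *$1$, if $A$ and $B$ are both bounded below;*

(b) *$2$, if one of them is not bounded below and $\dim N<\infty$;*

(c) *$\infty$, if one of them is not bounded below and $\dim N=\infty$.*

The proof of Theorem 2.1 also gives the following two statements.

**Corollary 2.1** *Let $N\neq\{0\}$ and restrict (CBSEP) to feasibility instances, that is, $f=g=h=0$. Its index is then $1$ if $\tau(A)=\tau(B)=1$, and $2$ otherwise.*

**Corollary 2.2** *There is a sequence of procedures that converges to a point of $\overline{A\,\mathrm{EP}(f)}\cap\mathrm{EP}(h)$ whenever this set is nonempty if and only if $A$ is bounded below or has rank at most one.*

**Remark 2.1** The lower bounds remain valid, with the same proofs, if norm limits are replaced by weak limits. They use only convex minimization instances. For the lower bound three, one bifunction is generated by a convex function with Lipschitz gradient, and the other two vanish on fixed subspaces.

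**Remark 2.2** The set written $C_{n+1}\times Q_{n+1}$ in [1, (2.1)] is defined by inequalities coupling the two variables, and need not be a product. We therefore do not rely on that scheme. Step 1 below gives a convergent algorithm under the hypothesis $\Omega\neq\emptyset$.

We shall use three known results. For a map $T:H\to H$, put

$$\mathcal H_0[T]z=z,\qquad\mathcal H_n[T]z=\tfrac1{n+1}z+\tfrac n{n+1}T(\mathcal H_{n-1}[T]z).$$

**Lemma 2.1** (Wittmann [16]; see also [17]) *If $T$ is the average of finitely many nonexpansive maps with a nonempty set $S$ of common fixed points, then $\mathcal H_n[T]z\to P_Sz$ for every $z$.*

**Lemma 2.2** ([18, Lemma 2.3]) *Let $S$ be nonempty, closed and convex, and let $\xi>0$ satisfy $\xi\|A\|^2\le1$. If $y^+=P_S(y-\xi A^*(Ay-w))$, then*

$$\xi\bigl(\|Ay^+-w\|^2-\|Ax-w\|^2\bigr)\le\|y-x\|^2-\|y^+-x\|^2\qquad(x\in S).$$

Let $\mathcal C=\{0,1\}^{\mathbb N}$, and let $\Sigma^0_d,\Pi^0_d,\Delta^0_d$ denote the Borel classes. In particular, $\Sigma_2^0=F_\sigma$ and $\Sigma^0_3=G_{\delta\sigma}$.

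**Lemma 2.3** ([13, 22.16, 24.3, 24.14, 18.17]) *Let $d\ge2$.*

(i) *Any two disjoint $\Pi^0_d$ subsets of $\mathcal C$ are separated by a $\Delta^0_d$ set. Some pair of disjoint $\Sigma^0_d$ subsets is not.*

(ii) *A $(d-1)$-fold iterated pointwise limit of continuous real functions on $\mathcal C$ pulls closed sets back to $\Pi^0_d$ sets. If $d=2$, it has a point of continuity.*

(iii) *There is a closed set $F\subset\mathbb N^{\mathbb N}\times\mathbb N^{\mathbb N}$ that projects onto the first factor and contains the graph of no Borel map $\mathbb N^{\mathbb N}\to\mathbb N^{\mathbb N}$.*

## 3 Proof of Theorem 2.1

Steps 1–4 prove the upper bounds, for an instance with $W\neq\emptyset$. Steps 5–7 prove the lower bounds.

Put $P_n^1=\mathcal H_n[T^f]$, $P_n^2=\mathcal H_n[T^g]$ and $P_n^3=\mathcal H_n[T^h]$. These maps are nonexpansive. By Lemma 2.1, they converge *continuously* to $P_{S_i}$, meaning that $P_n^iz_n\to P_{S_i}z$ whenever $z_n\to z$.

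**Step 1. One limit suffices if $\Omega\neq\emptyset$.** Let $Z=\{(x,y,w):Ax=By=w\}$, a known closed subspace of $H_1\oplus H_2\oplus H_3$. The common fixed points of $P_Z$ and $T^f\times T^g\times T^h$ are the triples $(p,q,Ap)$ with $(p,q)\in\Omega$. Lemma 2.1 gives a sequence converging to one of them.

If $A$ and $B$ are bounded below, then $AS_1$ and $BS_2$ are closed. Hence $W\ne\emptyset$ implies $\Omega\ne\emptyset$, and the index is one.

**Step 2. One limit suffices for the other pairs of type one.** By symmetry, assume that $Ax=\langle x,a\rangle e$ with $\|e\|=1$. Identify $N=\mathbb Re$ with $\mathbb R$. For $p\in S_1$ and $t>0$, the inequality $\|P_{S_1}(ta)-ta\|\le\|p-ta\|$ gives

$$AP_{S_1}(ta)\ge Ap-\|p\|^2/(2t).$$

Together with the same argument for $-a$, this yields

$$\lim_{t\to+\infty}AP_{S_1}(ta)=\sup E_1,\qquad\lim_{t\to-\infty}AP_{S_1}(ta)=\inf E_1.\tag{3.1}$$

Let $E=E_1$ if $B$ is bounded below, and $E=E_1\cap E_2$ otherwise. We first construct procedures $c_n$ converging to some $c\in E$. In the first case, take $c_n=AP_n^10$.

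In the second case $B$ also has range $\mathbb Re$. Let $I_m^1$ be the convex hull of the points $AP_{S_1}(ja)$ with $j\in\mathbb Z$, $|j|\le m$, and define $I_m^2$ likewise from $B$. These intervals increase with $m$. By (3.1), their unions are dense in $E_1$ and $E_2$. Put

$$s_0=0,\qquad s_{2m-1}=P_{I_m^1}s_{2m-2},\qquad s_{2m}=P_{I_m^2}s_{2m-1}.$$

For $k\ge1$, the point $s_{k+2}$ is the projection of $s_{k+1}$ onto an interval containing $s_k$, so it lies between them. Hence the odd and even subsequences have limits $s'$ and $s''$, with $s'=P_{E_1}s''$ and $s''=P_{E_2}s'$. Applying (1.1) twice with a point of $E_1\cap E_2$ gives $s'=s''=:c$.

Define $s_{k,n}$ by the same recursion with $P_n^i$ in place of $P_{S_i}$. Then $s_{k,n}\to s_k$ for fixed $k$. For $n\ge k\geq1$, the point $c_n:=s_{n,n}$ lies between $s_{k,n}$ and $s_{k+1,n}$. Therefore $c_n\to c$.

Now put $\rho(s)=\|(I-T^h)(se)\|$, and add the term $\|(I-T^g)(sB^{-1}e)\|$ if $B$ is bounded below. This function has a known Lipschitz constant $L$. Its zero set $J$ is a closed interval, and $W=E\cap J$. The point $P_Jc$ lies between $c$ and any point of $W$, so it belongs to $W$.

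At stage $n$, output a point nearest to $c_n$ in

$$\{s\in n^{-1}\mathbb Z:\ |s|\le n,\ \rho(s)\le L/n\},$$

or $0$ if this set is empty. The distances of these outputs from $c$ have upper limit at most $d(c,J)$, and all their cluster points lie in $J$. Thus they converge to $P_Jc$.

**Step 3. Three limits always suffice.** Choose $\xi>0$ with $\xi\max\{\|A\|^2,\|B\|^2\}\le1$. For $w\in H_3$, set

$$x_0=0,\qquad x_j=P_{S_1}\bigl(x_{j-1}-\xi A^*(Ax_{j-1}-w)\bigr),\qquad\Lambda_m^1w=Ax_m.$$

Lemma 2.2 with $x=y$ shows that $\|Ax_j-w\|$ is nonincreasing for $j\ge1$. Summing the inequality of that lemma then gives

$$\|\Lambda_m^1w-w\|^2\le\|Ax-w\|^2+\frac{\|x\|^2}{\xi m}\qquad(x\in S_1).$$

If $w_m\to w$, it follows that $\limsup\|\Lambda^1_mw_m-w\|\le d(w,E_1)$. By (1.1), $\Lambda_m^1\to P_{E_1}$ continuously.

Define $\Lambda_m^2$ from $B$ and $S_2$ in the same way. Let $\Lambda^i_{m,n}$ be obtained by replacing $P_{S_i}$ with $P_n^i$, and put

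$$\Gamma_{k,m,n}=\mathcal H_k\bigl[\tfrac13(\Lambda_{m,n}^1+\Lambda_{m,n}^2+P_n^3)\bigr]0.$$

Continuous convergence is preserved by finite sums and compositions. Hence

$$\lim_k\lim_m\lim_n\Gamma_{k,m,n}=\lim_k\mathcal H_k\bigl[\tfrac13(P_{E_1}+P_{E_2}+P_{S_3})\bigr]0=P_W0.$$

For feasibility instances the projections $P_{S_i}$ can be queried, so two limits suffice.

**Step 4. Two limits suffice if $\max\{\tau(A),\tau(B)\}=2$.** The following lemma will also be used in Section 4.

**Lemma 3.1** *Suppose that each instance in some class determines an $L$-Lipschitz function $\rho:\mathbb R^k\to[0,\infty)$ with $\inf\rho=0$, where $k$ and $L>0$ are fixed. Suppose that each value $\rho(y)$ is the limit of procedures $\rho_n(y)$. Then there are procedures $y_{m,n}$ such that $y_m=\lim_ny_{m,n}$ exists, $\rho(y_m)\to0$, and $(y_m)$ converges whenever $\rho$ has a zero.*

*Proof.* Put $\varepsilon_m=L\sqrt k\,2^{-m}$. Every point $y$ of the grid $2^{-m}\mathbb Z^k$ starts unmarked. At time $n$, mark it if $\rho_n(y)<\varepsilon_m$, unmark it if $\rho_n(y)>2\varepsilon_m$, and otherwise keep its status. Since $\rho_n(y)$ converges, the status is eventually constant. The finally marked set $M_m$ contains all grid points with $\rho<\varepsilon_m$, so it is nonempty. Also $\rho\le2\varepsilon_m$ on $M_m$.

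Enumerate the closed unit lattice cubes, and order the closed dyadic children of each cube. Select the first unit cube meeting $M_m$, then its first child meeting $M_m$, and continue down to side length $2^{-m}$. Let $y_m$ be the first marked vertex of the last cube. Define $y_{m,n}$ by the same rule, using the marks at time $n$ and only the first $n$ unit cubes, with default output $0$. Then $y_{m,n}=y_m$ for large $n$, and $\rho(y_m)\le2\varepsilon_m$.

If $\rho$ has a zero, apply the selection rule to its zero set to obtain cubes $V_0\supset V_1\supset\cdots$. Fix $j$. For $m\geq j$, each of $V_0,\dots,V_j$ meets $M_m$. The finitely many cubes passed over in choosing them are compact and contain no zero, so they miss $M_m$ for large $m$. Hence $y_m\in V_j$ eventually, and $(y_m)$ converges. ∎

In the present case $\dim N\le2$. Choose a finite-dimensional subspace $X_1\subset H_1$ as follows: $X_1=A^{-1}N$ if $A$ is bounded below, $X_1=\operatorname{ran}A^*$ if $A$ has rank one, and $X_1=H_1$ if $\tau(A)=2$. Let $X_1^0$ be countable and dense in $X_1$, and put

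$$E_1'=AP_{S_1}(X_1)\cup\overline{A(S_1\cap X_1^0)}\subset E_1.$$

We claim that

$$E_1'\supset E_1\cap N,\quad\text{or}\quad\dim E_1\le1\text{ and }E_1'\supset\operatorname{ri}E_1,\tag{3.2}$$

where ri denotes relative interior. This is immediate if $A$ is bounded below. For rank one it follows from (3.1) and continuity. If $\tau(A)=2$, then $E_1'\supset AS_1$ and there are three possibilities.

- If $S_1$ has interior points, then $S_1\cap X_1^0$ is dense in $S_1$, so $E_1'=E_1$.
- If $A$ is injective on the affine hull of $S_1$, then $AS_1$ is closed, so $E_1'=E_1$.
- Otherwise that affine hull has dimension at most two and $A$ lowers its dimension. Then $\dim E_1\le1$ and $AS_1\supset\operatorname{ri}E_1$.

This proves (3.2). Define $X_2$, $X_2^0$ and $E_2'$ in the same way. By (3.2), $W\subset\overline{E_i'}$, and the midpoint of any two distinct points of $W$ lies in $E_1'\cap E_2'$. On $N\times X_1\times X_2$, define

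$$\begin{aligned}\rho(w,x,y)={}&\min\{\|w-AP_{S_1}x\|,\ d(w,A(S_1\cap X_1^0))\}\\&+\min\{\|w-BP_{S_2}y\|,\ d(w,B(S_2\cap X_2^0))\}+\|w-P_{S_3}w\|,\end{aligned}$$

with $d(w,\emptyset)=\infty$. To approximate $\rho$, replace $P_{S_i}$ by $P_n^i$ and use only the first $n$ points of $X_i^0$. Their membership in $S_i$ is decided by one resolvent query each. Since $\inf\rho=0$, Lemma 3.1 applies. The first components $w_m$ of its outputs satisfy

$$\delta(w_m)\to0,\qquad\text{where }\delta(w)=d(w,E_1)+d(w,E_2)+d(w,S_3).$$

If $W$ has two points, then $\rho$ has a zero, so $(w_m)$ converges and its limit lies in $W$. If $W$ is a singleton, then $\delta$ is a continuous convex function on the finite-dimensional space $N$ with a unique minimizer. Every minimizing sequence converges to that minimizer. In both cases two limits suffice.

**Step 5. The sets used for the lower bounds.** By symmetry, assume that $\tau(A)\ge2$. Put $R=\overline{\operatorname{ran}A}$. Since $A$ is not bounded below, we can choose $\mu\notin\operatorname{ran}A^*$. Then

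$$\zeta\in R,\quad\eta\in\mathbb R,\quad A^*\zeta=\eta\mu\quad\Longrightarrow\quad\zeta=0,\ \eta=0.\tag{3.3}$$

Equivalently, $x\mapsto(Ax,\langle x,\mu\rangle)$ has dense range in $R\times\mathbb R$. Choose orthonormal vectors $e\in N$ and $v\in R$, and write

$$s(x)=\langle Ax,e\rangle,\qquad t(x)=\langle Ax,v\rangle,\qquad z(x)=\langle x,\mu\rangle.$$

If $\tau(A)=3$, we also choose $\lambda\in H_1$ and $v'\in R$. When $\operatorname{rank}A\ge3$, take a unit vector $v'\perp e,v$ and put $\lambda=A^*v'$. When $\operatorname{rank}A=2$, we have $\dim H_1\ge4$; take $v'=0$ and $\lambda\notin\operatorname{ran}A^*+\mathbb R\mu$.

**Lemma 3.2** *For all real $s,t,z$, the vector $se+tv$ is a limit of vectors $Ax$ with $(s(x),t(x),z(x))=(s,t,z)$. If $\tau(A)=3$ and $l\in\mathbb R$, then $se+tv+lv'$ is a limit of vectors $Ax$ satisfying these conditions and $\langle x,\lambda\rangle=l$.*

*Proof.* A dense linear subspace meets every closed affine subspace of finite codimension in a dense subset of the latter. Apply this to the range of $x\mapsto(Ax,z(x))$ in $R\times\mathbb R$. For the second assertion in rank two, use instead the range of $x\mapsto(Ax,z(x),\langle x,\lambda\rangle)$, which is all of $R\times\mathbb R^2$. ∎

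Let $d\in\{2,3\}$. For every $\Sigma_d^0$ set $U\subset\mathcal C$ there are locally constant functions $a_j:\mathcal C\to[0,1]$, nonincreasing in $j$ if $d=2$, such that

$$U=\{\sigma:\limsup_ja_j(\sigma)>0\}.\tag{3.4}$$

To see this, let $[\sigma]_j$ be the set of sequences agreeing with $\sigma$ in the first $j$ places.

- If $U=\bigcup_iF_i$ with $F_i$ closed, put $a_j(\sigma)=1/i$ for the least $i$ such that $F_i$ meets $[\sigma]_j$.
- If $U=\bigcup_i\bigcap_kO_{ik}$ with $O_{ik}$ open and decreasing in $k$, let $n_i(j)$ count the $k\le j$ with $[\sigma]_j\subset O_{ik}$. It is nondecreasing in $j$, and unbounded exactly when $\sigma\in\bigcap_kO_{ik}$. Put $a_j(\sigma)=1/i$ for the least $i$ with $n_i(j+1)>n_i(j)$.

In both cases put $a_j(\sigma)=0$ if there is no such $i$.

Take disjoint $\Sigma^0_d$ sets $U_0,U_1$ that no $\Delta^0_d$ set separates. Represent them as in (3.4) by $(a_j)$ and $(b_j)$, respectively. Let $G_\sigma\subset\mathbb R^3$ be the closed convex set defined by

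$$0\le s\le1,\qquad t+2^{-j}z\ge\frac1j+\max\{sa_j(\sigma),(1-s)b_j(\sigma)\}\quad(j\in\mathbb N).\tag{3.5}$$

Put

$$\kappa_\sigma(s)=\max\{s\limsup_ja_j(\sigma),\ (1-s)\limsup_jb_j(\sigma)\}.$$

Taking $j$ large in (3.5) shows that $t>0$ and $t\ge\kappa_\sigma(s)$ on $G_\sigma$. Conversely, let $0\le s\le1$ and $t>\kappa_\sigma(s)$. All but finitely many of the inequalities then hold for every $z\ge0$, so $(s,t,z)\in G_\sigma$ for large $z$. Define

$$D_\sigma=\{x:(s(x),t(x),z(x))\in G_\sigma\},$$

and, if $\tau(A)=3$ and $\theta\in\mathbb R$,

$$D_{\theta,\sigma}=\{x\in D_\sigma:\langle x,\lambda\rangle=\theta\,t(x)\}.$$

These sets are nonempty by Lemma 3.2.

Take $g=0$ on $H_2$ and $h=0$ on $\mathbb Re$, and suppose that $S_1$ is $D_\sigma$ or $D_{\theta,\sigma}$. Then

$$W=\{se:0\le s\le1,\ \kappa_\sigma(s)=0\}=\begin{cases}\{0\},&\sigma\in U_0,\\\{e\},&\sigma\in U_1,\\{}[0,1]e,&\text{otherwise}.\end{cases}\tag{3.6}$$

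Indeed, if $x_n\in S_1$ and $Ax_n\to se$, then $s(x_n)\to s$ and $t(x_n)\to0$, so $\kappa_\sigma(s)=0$. Conversely, if $\kappa_\sigma(s)=0$, Lemma 3.2 places $se+tv$, respectively $se+tv+\theta tv'$, in $E_1$ for every $t>0$. Letting $t\downarrow0$ gives $se\in E_1$.

It follows that

> $(*)$ on such a family of instances, indexed by $\sigma\in\mathcal C$, the outputs of the procedures in a tower of height $d-1$ cannot all be locally constant in $\sigma$.

Otherwise, let $\gamma(\sigma)$ be the inner product of the iterated limit with $e$. By (3.6) and Lemma 2.3(ii), $\gamma^{-1}(0)$ and $\gamma^{-1}(1)$ are disjoint $\Pi^0_d$ sets containing $U_0$ and $U_1$. A $\Delta^0_d$ set separates them, a contradiction.

**Step 6. One limit does not suffice if $\tau(A)\ge2$.** Take $d=2$ and $f=0$ on $C=D_\sigma$. Given $M>0$, there is $j_M$ such that $1/j-2^{-j}z$ decreases in $j\ge j_M$ whenever $|z|<M$. Since $a_j$ and $b_j$ are nonincreasing, the inequalities (3.5) with $j>j_M$ are redundant there. Hence $D_\sigma\cap\{|z(x)|<M\}$ is locally constant in $\sigma$.

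A locally nearest point of a convex set is globally nearest, so $P_{D_\sigma}x$ is locally constant in $\sigma$ for each $x$. The same is then true of every answer, and of the output of every procedure. By $(*)$, no tower of height one exists.

**Step 7. Two limits do not suffice if $\tau(A)=3$.** Take $d=3$. The answers can no longer all be locally constant, because a query at a point of $S_1$ certifies infinitely many inequalities. We use $\theta$ to prevent such queries.

Let $\Theta$ be the set of irrational numbers and write $\omega=(\theta,\sigma)\in\Theta\times\mathcal C$. There are continuous affine functions $\ell_i$ on $H_1$ and clopen sets $O_i\subset\Theta\times\mathcal C$, $i\in\mathbb N$, such that

$$D_\omega=\{x:\ell_i(x)\le0\text{ for every }i\text{ with }\omega\in O_i\}.$$

Indeed, each $a_j$ and $b_j$ takes finitely many values, on clopen sets. Also, since $t(x)>0$ on $D_\sigma$, the equation defining $D_\omega$ amounts to $\langle x,\lambda\rangle\le qt(x)$ for rational $q>\theta$ and the reverse inequality for rational $q<\theta$.

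Rescale so that $|\ell_i(x)|\le2^{-i}(1+\|x\|)$, and put

$$\psi_\omega(x)=\sup_{i:\,\omega\in O_i}(\ell_i(x)_+)^2,\qquad\varphi_\omega(x)=\min_u\bigl\{\psi_\omega(u)+\tfrac12\|u-x\|^2\bigr\}.$$

Both functions are continuous and convex, with zero set $D_\omega$. The Moreau envelope $\varphi_\omega$ has a $1$-Lipschitz gradient [17]. Since $0\le\varphi_\omega\le\psi_\omega\le d(\cdot,D_\omega)^2$, both have derivative zero on $D_\omega$. Their proximal maps therefore send points outside $D_\omega$ to points outside $D_\omega$. Let $f$ be generated by $\varphi_\omega$, so that $S_1=D_\omega$.

Call a family of functions *stable at* $(\omega,x)$ if its members with parameter near $\omega$ coincide on one neighbourhood of $x$. If $x\notin D_\omega$, some $\ell_i$ with $\omega\in O_i$ is bounded below by a positive constant near $x$. There it dominates all but finitely many of the others. As the sets $O_i$ are clopen, $\psi$ is stable at $(\omega,x)$.

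Apply this at $u=\operatorname{prox}_{\psi_\omega}x\notin D_\omega$. Proximal maps are continuous, and local minimizers of convex functions are global. Hence $\operatorname{prox}_{\psi_{\omega'}}x'=\operatorname{prox}_{\psi_\omega}x'$ for $(\omega',x')$ near $(\omega,x)$, and $\varphi$ is stable at $(\omega,x)$. The same argument at $\operatorname{prox}_{r\varphi_\omega}x$ shows that $T_r^fx$ is constant for parameters near $\omega$.

Call a query *bad for* $\omega$ if it evaluates $f$ or $T_r^f$ with an argument in $D_\omega$. We have shown that the answer to any other query is constant near $\omega$.

Suppose that a tower of height two exists. Consider a run of one of its procedures $\Gamma$, on a parameter $\omega$, whose first bad query is the $k$th query. The preceding answers are constant on some member $V\ni\omega$ of a fixed countable base of $\Theta\times\mathcal C$. So the $k$th query is determined by $(\Gamma,V,k)$. There are countably many such triples. Thus the arguments of all first bad queries lie in one countable set $X\subset H_1$.

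A point $x$ belongs to a set $D_{\theta,\sigma}$ for at most one value of $\theta$, namely $\langle x,\lambda\rangle/t(x)$. We can therefore fix $\theta\in\Theta$ such that $X\cap D_{\theta,\sigma}=\emptyset$ for all $\sigma$. For this $\theta$ no run contains a bad query, so all outputs are locally constant in $\sigma$. This contradicts $(*)$ and proves Theorem 2.1. ∎

Corollary 2.1 follows from Steps 1–3 and 6. Corollary 2.2 follows from Steps 1, 2 and 6 with $B=I$ and $g=0$ on $H_2=H_3$, the case $A=0$ being trivial.

## 4 Proof of Theorem 2.2

**Upper bounds.** If $A$ is bounded below, convergence of $(Ax_n)$ implies convergence of $(x_n)$, so $\operatorname{As}(f,A)=AS_1$. Part (a) now follows from Step 1 of Section 3.

If $\dim N<\infty$, consider on $N$ the $3$-Lipschitz function

$$\rho(w)=\|w-T^hw\|+\inf_x\bigl(\|x-T^fx\|+\|Ax-w\|\bigr)+\inf_y\bigl(\|y-T^gy\|+\|By-w\|\bigr).$$

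Its zero set is $W_\infty$. Each infimum is the limit of the minima over the first $n$ points of a dense sequence. Lemma 3.1 gives a tower of height two.

**A family of convex functions.** For the lower bounds, assume by symmetry that $A$ is not bounded below. Choose $\mu\notin\operatorname{ran}A^*$, and keep the notation $R$ and $z(x)$, so that (3.3) holds. Let $\psi_j:R\to[0,\infty)$ be convex and $2$-Lipschitz, with $|\psi_j-\psi_k|\le2$ for all $j,k$. Let $f$ be generated by

$$\varphi(x)=\max_{j\in\mathbb N}\{\psi_j(Ax)-2^{-j}z(x)-10j\}.\tag{4.1}$$

Call $j$ *active* at $x$ if it attains the maximum. Comparing an active index with its neighbours gives

$$z(x)\le24\cdot2^j,\qquad\text{and}\qquad z(x)\ge8\cdot2^j\ \text{ if }j\ge2.\tag{4.2}$$

On a bounded set, the active indices therefore have a bound that does not depend on $(\psi_j)$. Consequently, if each $\psi_j$ depends locally constantly on a parameter, so do $\varphi(x)$ and $\operatorname{prox}_{r\varphi}x$ for each $x$ and $r$. With $g$ and $h$ fixed, so does the output of every procedure.

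**Lemma 4.1** (i) *If $j_n\to\infty$, $w_n\to w$ in $R$, and $\psi_{j_n}$ vanishes near $w_n$, then $w\in\operatorname{As}(f,A)$.*

(ii) *If $w\in\operatorname{As}(f,A)$, there are $w_n\to w$, $j_n\to\infty$ and vectors $\zeta_n\in\operatorname{conv}\bigcup_{j\ge j_n}\partial\psi_j(w_n)$ converging weakly to $0$.*

*Proof.* (i) By the density following (3.3), choose $u_n$ such that $\|Au_n-w_n\|<1/n$, $\psi_{j_n}$ vanishes near $Au_n$, and

$$12\cdot2^{j_n}<z(u_n)<16\cdot2^{j_n}.$$

By (4.2), only $j_n$ is active near $u_n$, so $\nabla\varphi(u_n)=-2^{-j_n}\mu$. The points $x_n=u_n-2^{-j_n}\mu$ satisfy $T^fx_n=u_n$, $x_n-u_n\to0$ and $Ax_n\to w$.

(ii) Take $x_n$ as in the definition of $\operatorname{As}(f,A)$. Put $u_n=T^fx_n$ and $w_n=Au_n$, so that $w_n\to w$. Since $x_n-u_n\in\partial\varphi(u_n)$, the subdifferential formula for a finite maximum gives

$$x_n-u_n=A^*\zeta_n-\eta_n\mu.$$

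Here $(\zeta_n,\eta_n)$ is a convex combination of points of the sets $\partial\psi_j(w_n)\times\{2^{-j}\}$ with $j$ active at $u_n$. This sequence is bounded, and by (3.3) its only weak cluster point is $(0,0)$. Hence $\zeta_n\rightharpoonup0$ and $\eta_n\to0$. The largest active index thus tends to infinity. By (4.2), so does $z(u_n)$, and then so does the smallest active index $j_n$. ∎

From now on, $g=0$ on $H_2$ and $e\in N$ is a unit vector.

**The lower bound in (b).** Let $h=0$ on $H_3$. For $\sigma\in\mathcal C$, use (4.1) with

$$\psi_j(w)=\bigl(|\langle w,e\rangle-\sigma_j|-\tfrac13\bigr)_+.$$

By Lemma 4.1(i), $W_\infty$ contains $0$ or $e$. If $\sigma_j=c$ eventually, then every $w\in W_\infty$ satisfies $|\langle w,e\rangle-c|\le1/3$. Otherwise the vectors in Lemma 4.1(ii) would eventually equal $\pm e$.

A tower of height one would therefore give a pointwise limit of continuous functions on $\mathcal C$ that is at most $1/3$ on one dense set and at least $2/3$ on another. Such a function has no point of continuity, contrary to Lemma 2.3(ii).

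**The lower bound in (c).** Let $h=0$ on $K=N\cap e^\perp$. For a sequence $(\gamma_j)$ in the closed unit ball of $K$, use (4.1) with

$$\psi_j(w)=\bigl(\|w-\langle w,e\rangle e-\gamma_j\|-\langle w,e\rangle\bigr)_+.$$

Then

$$W_\infty\text{ is the set of norm cluster points of }(\gamma_j).\tag{4.3}$$

Indeed, $\psi_j$ vanishes near $\gamma_j+e/j$, so Lemma 4.1(i) places every cluster point in $W_\infty$. If $w\in K$ is not a cluster point, all $\psi_j$ with large $j$ are positive on a fixed neighbourhood of $w$. Their subgradients $\zeta$ there satisfy $\langle\zeta,e\rangle=-1$, so Lemma 4.1(ii) excludes $w$.

Now let $\dim N=\infty$, and take $F$ from Lemma 2.3(iii). List the nonempty finite sequences of positive integers, without repetition, as $\nu_1,\nu_2,\dots$. Choose an orthonormal family $(e_{\nu_j})$ in $K$. For a finite or infinite sequence $\nu$, let $|\nu|$ be its length and $\nu|i$ its first $i$ terms, and put

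$$p_\nu=\sum_{1\le i\le|\nu|}2^{-i}e_{\nu|i}.$$

For distinct $\nu,\nu'$, orthogonality gives

$$\|p_\nu-p_{\nu'}\|<2^{-i}\quad\Longrightarrow\quad|\nu|,|\nu'|\ge i\ \text{ and }\ \nu|i=\nu'|i.\tag{4.4}$$

Given $\sigma\in\mathbb N^{\mathbb N}$, put $\gamma_j=p_{\nu_j}$ if the pair $(\sigma|k,\nu_j)$, with $k=|\nu_j|$, extends to a point of $F$. Otherwise put $\gamma_j=e_{\nu_j}$. Each $\gamma_j$ is locally constant in $\sigma$.

A convergent subsequence of $(\gamma_j)$ contains only finitely many terms of the second kind, because these are orthonormal. By (4.4), the corresponding $\nu_j$ converge termwise to an infinite sequence $\beta$. The limit of the subsequence is $p_\beta$, and $(\sigma,\beta)\in F$ because $F$ is closed. Conversely, if $(\sigma,\beta)\in F$, all the points $p_{\beta|i}$ occur among the $\gamma_j$, and they converge to $p_\beta$. By (4.3),

$$W_\infty=\{p_\beta:(\sigma,\beta)\in F\}\neq\emptyset.$$

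The iterated limit of a tower of finite height would be a Borel function $\sigma\mapsto p_{\beta(\sigma)}$, since its procedures are locally constant in $\sigma$. The map $p_\beta\mapsto\beta$ is continuous by (4.4). Thus $\sigma\mapsto\beta(\sigma)$ would be a Borel map with graph in $F$, a contradiction. ∎

## 5 An example of Theorems 2.1 and 2.2

**Example 5.1** Let $B$ be the identity of $H_3$. The theorems give the following values.

| Operator $A$ | Index of (CBSEP) | Index of (ABSEP) |
|---|:-:|:-:|
| identity of $\mathbb R^2$ | 1 | 1 |
| coordinate projection $\mathbb R^2\to\mathbb R$ | 1 | 2 |
| coordinate projection $\mathbb R^3\to\mathbb R^2$ | 2 | 2 |
| coordinate projection $\mathbb R^4\to\mathbb R^2$ | 3 | 2 |
| $(Ax)(t)=\int_0^tx(s)\,ds$ on $L^2[0,1]$ | 3 | $\infty$ |

Neither index dominates the other. Passing from (CBSEP) to (ABSEP) admits more answers, but also more instances.

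The operators in [1, Example 4.1] are injective matrices with $\dim N=2$, so both indices equal one. Adding to $H_1$ one variable that $A$ ignores raises the index of (CBSEP) to two. Adding a second raises it to three.

## 6 Conclusion

For deterministic methods with exact queries in separable Hilbert spaces, we have determined when convergence to a common value survives two relaxations of the hypothesis $\Omega\neq\emptyset$ of [1]. Suppose that $N\ne\{0\}$. The hypothesis can be replaced by $W\ne\emptyset$ exactly when each operator is bounded below or has rank one. It can be replaced by $W_\infty\neq\emptyset$ exactly when both are bounded below. For all other pairs no such method converges on every instance, even weakly, and Theorems 2.1 and 2.2 give the exact number of limits required. Randomized methods and rates of convergence have not been considered.
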